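# Token Aliasing: A Prior Cannot Match Both the Codes and the Data on a Closed Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

A companded token autoencoder generates by drawing a code, sampling uniformly in its cell, and decoding. We ask whether this recovers the data density when reconstruction is exact, the prior is the true code law, and the cells shrink to zero. On a closed manifold it generically does not. The latent surface cuts the grid obliquely, and the decoded density keeps a moiré pattern whose amplitude does not decay. We derive the exact limit of the total variation error. Under a generic non-resonance condition, this limit vanishes precisely when the decoder responds to only as many coordinates as the manifold has dimensions. Such a model exists if and only if the manifold is noncompact and parallelizable. Reweighting the data codes does not help. For smooth models on closed manifolds, any priors that stay near the latent surface and recover the density must diverge from the code law in Kullback–Leibler divergence. The threshold is sharp: recovery is possible with codes within $R$ cells of the latent surface exactly when $R$ tends to infinity, however slowly.

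## 1 Introduction

Two-stage token models rely on the premise that a prior which fits the codes will generate the data. The Riemannian Companding Token Autoencoder (RiCoTA; Anonymous, 2026) makes this premise testable at the level of densities, because it decodes a uniform draw from each cell to a point of the data manifold. Its analysis bounds Wasserstein error by a reconstruction term and a Kullback–Leibler (KL) term for the prior. With exact reconstruction, the true code law, and $K$ symbols per coordinate, the bound is $O(1/K)$ under its high-rate conditions.

Does the generated density converge as well? A Wasserstein bound of this order permits oscillations of constant amplitude and wavelength $1/K$, and there is a geometric reason to expect them. Exact autoencoding of a closed $d$-manifold requires more than $d$ latent coordinates, so the occupied cells form a staircase around a lower-dimensional surface. The decoder flattens each cell into a bump, and these bumps need not add up to a locally constant function.

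We show that the oscillations persist and compute their limiting size. The answer depends on one matrix at each point: the projection onto the latent tangent plane along the directions the decoder ignores. An arithmetic argument classifies the projections that produce no oscillation, and a topological argument shows that a closed manifold cannot use only those.

We then allow other priors. On a closed manifold, recovering the density requires codes that no data point has, and the excess cross-entropy of the prior must diverge. Adding a slowly growing random offset to each token suffices.

The effect appears in the simplest instances. On the uniform circle with uniform probability cells, the total variation error tends to exactly $1/8$ along even $K$. On product tori, the limiting error approaches one exponentially fast in the dimension.

## 2 Problem Setup

**Core notation.** Let $\mathcal M$ be a connected Riemannian manifold without boundary, of dimension $d\ge1$. It is *closed* if it is compact. The data $X\sim\rho$ have an almost everywhere positive density. The encoder $E:\mathcal M\to\mathbb R^m$ is $C^1$. The decoder $D:\mathbb R^m\to\mathcal M$ is Borel, is $C^1$ near $E(\mathcal M)$, and satisfies $D\circ E=\mathrm{id}$. Any affine gauge is absorbed into $E$ and $D$.

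Coordinate $j$ has a probability map $F_j:I_j\to[0,1]$ and a compander $A_j:[0,1]\to[0,1]$. Both are increasing homeomorphisms, and $I_j\subset[-\infty,\infty]$ is a closed interval containing $E_j(\mathcal M)$. RiCoTA takes marginal distribution functions and cube-root companders; we allow any choice. Put

$$\Phi=A\circ F,\qquad G=\Phi\circ E,\qquad H=D\circ\Phi^{-1},$$

with $H$ extended measurably where it is undefined. Let $\mathcal M_0$ be the open set of $x$ such that every $F_j$ and $\Phi_j$ is $C^1$ with positive derivative on an open interval around $E_j(x)$. We assume $\rho(\mathcal M_0)=1$. The *model* $(E,D,F,A)$ is fixed as $K\to\infty$.

**Generation.** The data code $\lfloor KG(X)\rfloor\in\{0,\dots,K-1\}^m$ has law $\Pi_K$. Given a prior $Q$, draw $C\sim Q$, draw independent $U_j$ uniformly from $A_j^{-1}([C_j/K,(C_j+1)/K))$, and output

$$Y_K=D(F^{-1}(U))=H\big((C+V_K)/K\big),\qquad V_K:=KA(U)-C. \tag{1}$$

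Write $\rho_K[Q]$ for the law of $Y_K$. Priors $(Q_K)$ are *consistent* if $\mathrm{TV}(\rho_K[Q_K],\rho)\to0$, where TV takes values in $[0,1]$.

**Code tubes.** For $\mathcal B\subset\mathcal M$, define

$$\mathcal T_K(\mathcal B,R)=\{c:\|c-KG(x)\|_\infty\le R\text{ for some }x\in\mathcal B\},\qquad \mathcal T_K(R)=\mathcal T_K(\mathcal M,R).$$

Every data code lies in $\mathcal T_K(1)$. Priors are *localized* if $Q_K(\mathcal T_K(\epsilon K))\to1$ for every $\epsilon>0$. This requires only that generated latents approach the latent surface in probability.

## 3 Aliasing in a Companded Interface

### 3.1 The decoder projection

For $x\in\mathcal M_0$, the matrix $P_x=dG_x\,dH_{G(x)}$ is a projection of rank $d$, continuous in $x$. Its range is the tangent plane of $G(\mathcal M)$, and

$$\ker P_x=\operatorname{diag}\big(\Phi_j'(E_j(x))\big)\,\ker dD_{E(x)}. \tag{2}$$

Its $j$th column vanishes exactly when $\partial_jD(E(x))=0$. Writing $\sigma_t(x)=H(G(x)+t)$, differentiation of $G\circ H$ gives

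$$KG(\sigma_{w/K}(x))=KG(x)+P_xw+o(1), \tag{3}$$

uniformly for bounded $w$ and for $x$ in compact subsets of $\mathcal M_0$.

### 3.2 Grid phase and local aliasing

Let $\pi:\mathbb R^m\to\mathbb T^m=\mathbb R^m/\mathbb Z^m$ be the quotient map. The *phase* $z_K(x)=\pi(KG(x))$ is the position of $x$ within its cell. By Eq. (3), resampling and decoding replace the tangential part of the phase and keep the rest. For independent $V,V'$ uniform on $[0,1)^m$, we therefore define

$$\tau(P)=\mathrm{TV}\Big(\mathrm{Law}\big(\pi((I-P)V+PV')\big),\ \mathrm{Unif}(\mathbb T^m)\Big). \tag{4}$$

### 3.3 Non-resonance

A subspace is *rational* if it is spanned by integer vectors. A $d$-plane is *totally irrational* if it meets every rational subspace of dimension at most $m-d$ only at zero. A model is *non-resonant* if $\operatorname{ran}P_x$ is totally irrational almost everywhere. Equivalently,

$$\det(L\,dG_x)\neq0\quad\text{a.e., for every }L\in\mathbb Z^{d\times m}\text{ of rank }d. \tag{5}$$

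This condition does not involve the decoder.

### 3.4 Token jitter

For an integer $R\ge0$, let $\Pi_K^{R}$ be the law of a data code plus an independent uniform element of $\{-R,\dots,R\}^m$, clipped to the alphabet. Jitter changes neither the cells nor the decoder.

## 4 Theoretical Analysis

We first show that non-resonance is generic, then treat the true code law, and then general priors. Proofs are in Appendix B.

**Proposition 1 (Generic non-resonance).** Let $d\ge2$, embed $\mathcal M$ smoothly in $\mathbb R^n$, and let $E^0:\mathcal M\to\mathbb R^m$ be smooth. Choose $r$ with $\binom{r+d-1}{d}>d+m^2+mr$. For almost every polynomial map $q:\mathbb R^n\to\mathbb R^m$ of degree at most $r$, Eq. (5) holds for $G=\Phi\circ T\circ(E^0+q)$, simultaneously for all invertible affine $T$ and all coordinatewise $\Phi$ that are smooth with positive derivatives near almost every encoded point.

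The gauge and companders may therefore be fitted after the encoder is chosen, as they are in RiCoTA.

**Theorem 1 (Exact aliasing limit).** For every non-resonant model,

$$\lim_{K\to\infty}\mathrm{TV}(\rho_K[\Pi_K],\rho)=\tau_*:=\int_{\mathcal M}\tau(P_x)\,d\rho(x). \tag{6}$$

**Theorem 2 (Rigidity and topology).**

1. A non-resonant model has $\tau_*=0$ if and only if there is a fixed set $S$ of $d$ coordinates such that $\partial_jD=0$ on $E(\mathcal M)$ for all $j\notin S$.
2. A non-resonant model with $\tau_*=0$ exists, for some $m$, if and only if $\mathcal M$ is noncompact and parallelizable.
3. If a non-resonant model has $\tau_*>0$, then $\liminf_K K\,W_1(\rho_K[\Pi_K],\rho)>0$. The true code law also remains inconsistent when $V_K$ in Eq. (1) is replaced by independent noise with any fixed law.

Thus every non-resonant model on a closed manifold has $\tau_*>0$, and the order $1/K$ of RiCoTA's Wasserstein bound cannot be improved for it.

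For general priors, set $\mathcal R=\{x\in\mathcal M_0:\ker P_x\text{ is rational}\}$ and $\delta=1-\rho(\mathcal R)$. Call $\Phi$ *tame* if each $E_j(\mathcal M)$ splits into finitely many closed intervals on which $\Phi_j$ is $C^2$ with positive derivative. Strictly increasing piecewise-linear maps are tame.

**Theorem 3 (Code–sample incompatibility).** Let $\mathcal M$ be closed and the model non-resonant.

1. If $D$ is $C^2$ near $E(\mathcal M)$ and $\Phi$ is tame, then $\delta>0$. If $\mathcal M$, $E$, and $D$ near $E(\mathcal M)$ are real analytic and $\Phi$ is piecewise linear, then $\delta=1$.
2. Whenever $\delta>0$, all localized consistent priors satisfy

$$\limsup_{K\to\infty}Q_K(\mathcal T_K(R))\le1-\delta\quad\text{for every fixed }R,\qquad \mathrm{KL}(\Pi_K\|Q_K)\to\infty. \tag{7}$$

Part 2 also holds with consistency replaced by $W_1(\rho_K[Q_K],\rho)=o(1/K)$, and along any subsequence of $K$.

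When $\delta=1$, a localized consistent prior almost never emits a code that the encoder can produce. The divergent quantity in Eq. (7) is the one that maximum-likelihood training of the prior minimizes.

**Theorem 4 (Jitter and the sharp threshold).** For every model and all integers $R_K=o(K)$,

$$\mathrm{TV}(\rho_K[\Pi_K^{R_K}],\rho)\le\frac{m}{2R_K+1}+o(1). \tag{8}$$

Suppose further that $\mathcal M$ is closed, the model is non-resonant, and $\delta>0$. For any sequence $R_K\ge1$, consistent priors supported on $\mathcal T_K(R_K)$ exist if and only if $R_K\to\infty$.

## 5 Related Work

**High-rate quantization and dither.** Companding theory optimizes expected distortion (Bennett, 1948; Misra et al., 2011), and RiCoTA adds an upper bound on Wasserstein generation error (Anonymous, 2026). Equidistribution of rounding errors for redundant linear representations is due to Jimenez et al. (2007) and Borodachov & Wang (2009); Lemma B.3 uses the same Fourier principle. Testing a noise law through zeros of its characteristic function comes from dither theory (Schuchman, 1964; Gray & Stockham, 1993). We study the decoded density, which fails to converge even though the rounding errors equidistribute.

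**Distribution-preserving coding.** Shared dither and adapted reconstruction can preserve a source law (Li et al., 2010). Tian (2026) obtains the exact uniform law on a torus by uniform within-cell sampling, using $d$ periodic latent coordinates whose cells tile the manifold. Our results concern real-valued latents, where redundant coordinates are unavoidable on closed manifolds.

**Discretized maps and topology.** The closest mathematical precedent is Guihéneuf (2019), who uses quasicrystals to express the loss of injectivity of a generic rounded diffeomorphism as an average over its differentials. Theorem 1 has the same local-to-global form. Topological obstructions to autoencoding concern reconstruction through narrow bottlenecks (Batson et al., 2021; Kvalheim & Sontag, 2024). The obstruction here holds with perfect reconstruction, at every latent width, and for all priors on the data codes.

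## 6 Worked Examples

These examples use uniform data, the standard embedding as encoder, radial normalization as decoder, and marginal distribution functions. By symmetry, RiCoTA's canonical gauge can be taken to be a scaling.

**Circle.** Take $A_j(u)=u$ and even $K$. This model is resonant but can be computed directly. Each occupied cell is the bounding box of an arc of length $\pi/K$. A draw from it is $(\cos\theta_1,\sin\theta_2)$ with $\theta_1,\theta_2$ independent and uniform on the arc, and it decodes into the same arc. Near angle $\theta$, the rescaled decoding map converges in $C^1$ to $bv_1+(1-b)v_2$, where $b=\sin^2\theta$. The resulting trapezoidal density falls below one on two triangles, each of area $b(1-b)/2$. Hence

$$\mathrm{TV}(\rho_K[\Pi_K],\rho)\longrightarrow\frac1{2\pi}\int_0^{2\pi}\sin^2\theta\cos^2\theta\,d\theta=\frac18 .$$

**Product tori.** RiCoTA's response functions on the circle are proportional to $\sin^4\theta$ and $\cos^4\theta$. After cube-root companding, the latent tangent has absolute slope $|\cot\theta|^{4/3}$, which is irrational almost everywhere. The error therefore has a limit $\tau_\circ>0$. For the product model on $(\mathbb S^1)^n$, both laws are products. The Hellinger affinity $\alpha$ is multiplicative and satisfies $1-\mathrm{TV}\le\alpha\le\sqrt{1-\mathrm{TV}^2}$, so

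$$\liminf_K\mathrm{TV}(\rho_K[\Pi_K],\rho)\ge1-(1-\tau_\circ^2)^{n/2}.$$

**Sphere.** On $\mathbb S^2$ the marginals are uniform and the responses are proportional to $1-x_j^2$. Cube-root companding gives $\Phi_j'\propto(1-x_j^2)^{1/3}$. An integer vector $k\ne0$ is tangent exactly when $\sum_jk_jx_j(1-x_j^2)^{-1/3}=0$. This function is analytic and unbounded on the connected set $\mathbb S^2\setminus\{\pm e_1,\pm e_2,\pm e_3\}$, so the model is non-resonant. The kernel direction $(x_j(1-x_j^2)^{1/3})_j$ is analytic and nonconstant there. Thus $\tau_*>0$ and $\delta=1$.

## 7 Limitations and Future Work

The results concern population laws and a fixed, exactly reconstructing model. They do not cover retraining at each $K$ or autoencoders that tear the manifold, which some of RiCoTA's reported latent widths require. We do not classify resonant models, and we give no lower bound on $\tau_*$ that is uniform over models. The oscillations occur at cell scale, so fixed-bandwidth kernel scores will not detect them in the limit. The optimal error at a finite tube radius remains open.

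## 8 Conclusion

On a closed manifold, exact reconstruction and an exact code law generically leave a nonzero density error, given by Eq. (6). Removing it through the prior requires codes an unbounded number of cells away from the data, and token jitter meets this requirement.

## A Appendix Organization and Notation

Appendix B.1 collects elementary limits. Appendices B.2–B.5 prove Theorems 1–4, and Appendix B.6 proves Proposition 1.

**Conventions.** The variation norm of a signed measure is $\|\cdot\|$, so $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. Weak convergence is $\Rightarrow$, and $\lambda$ is the uniform law on $\mathbb T^m$. Real and integer vectors supported on $S$ form $\mathbb R^S$ and $\mathbb Z^S$. We set $P_x=0$ off $\mathcal M_0$. The function $s(t)=\int_0^1e^{2\pi itv}\,dv$ vanishes exactly at nonzero integers.

Let $\Omega\subset(0,1)^m$ be the open set of points near which $H$ is $C^1$ with values in $\mathcal M_0$ and every $A_j^{-1}$ is $C^1$ with positive derivative. It contains $G(\mathcal M_0)$.

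## B Proofs

### B.1 Cell noise, small shifts, and phases

**Lemma B.1 (Cell noise).** *The law of $V_K$ given $C=c$ tends in total variation to the uniform law, uniformly for $c/K$ in compact subsets of $\Omega$.*

*Proof.* Its density is proportional to $\prod_j(A_j^{-1})'((c_j+v_j)/K)$. Near the compact set, each factor is uniformly continuous and bounded away from zero. □

**Lemma B.2 (Small shifts).** *As $t\to0$, $\|(\sigma_t)_\sharp\rho-\rho\|\to0$.*

*Proof.* Push-forward is linear and does not increase the norm. By approximation and a partition of unity, it suffices to treat a continuous density supported in a small coordinate ball in $\mathcal M_0$. On a slightly larger ball, $\sigma_t\to\mathrm{id}$ in $C^1$. It is therefore a diffeomorphism onto its image for small $t$, and change of variables gives uniform convergence of the densities. □

**Lemma B.3 (Uniform phases).** *For a non-resonant model, $(X,z_K(X))\Rightarrow\rho\otimes\lambda$. The same holds for $(Y_K,z_K(Y_K))$ whenever the laws of $Y_K$ are at distance $o(1)$ from $\rho$ in TV, or $o(1/K)$ in $W_1$.*

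*Proof.* Any $k\in\mathbb Z^m\setminus\{0\}$ is a row of an integer $d\times m$ matrix of rank $d$. By Eq. (5), $k\cdot G$ is a local coordinate near almost every point. It therefore pushes $\varphi\rho$ to an absolutely continuous measure for each bounded continuous $\varphi$. The Riemann–Lebesgue lemma gives $\int\varphi\,e^{2\pi iKk\cdot G}d\rho\to0$, which proves the first claim.

Either distance assumption gives a coupling with $K\,d_g(X,Y_K)\to0$ in probability. Since $G$ is locally Lipschitz on $\mathcal M_0$, also $K|G(X)-G(Y_K)|\to0$ in probability. □

### B.2 The aliasing limit

*Proof of Theorem 1.* Compact subsets of $\mathcal M_0$ carry mass arbitrarily close to one. By Lemma B.1, we may replace $V_K$ by an independent uniform $V'$ at cost $o(1)$ in TV. Then $Y_K=\sigma_{W/K}(X)$ with $W=V'-\{KG(X)\}$, where braces denote fractional parts. Given $X=x$, the density of $W$ is $\kappa(z_K(x),\cdot)$, where

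$$\kappa(z,w)=\mathbf 1\big[\{z\}+w\in[0,1)^m\big].$$

For bounded Borel $h$ on $\mathbb T^m\times[-1,1]^m$, define

$$\rho_K^h=\int(\sigma_{w/K})_\sharp\big[h(z_K(\cdot),w)\rho\big]\,dw,\qquad f_P^h(z)=\int h(z-Pw,w)\,dw,$$

with both integrals over $[-1,1]^m$. Then $\rho_K^\kappa$ is the law of $Y_K$. Since $\kappa$ is the joint density of $(\pi(V),V'-V)$, the function $f_P^\kappa$ is the density of the law in Eq. (4).

*Continuous kernels.* Let $h$ be continuous. For $x\in\mathcal M_0$ and $y=\sigma_{w/K}(x)$, Eq. (3) gives

$$h(z_K(x),w)-h(z_K(y)-P_yw,w)\to0 .$$

By dominated convergence, we may use the second weight in $\rho_K^h$ at cost $o(1)$ in norm. That weight is a function of $y$, so it factors out of the push-forward. Lemma B.2 now yields

$$\big\|\rho_K^h-f^h_{P_y}(z_K(y))\,\rho(dy)\big\|\to0 .$$

The function $f^h_{P_x}(z)$ is bounded and continuous on $\mathcal M_0\times\mathbb T^m$. By Lemma B.3,

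$$\|\rho_K^h-\rho\|\to\iint|f^h_{P_x}(z)-1|\,d\lambda(z)\,d\rho(x). \tag{9}$$

*The cell kernel.* The bounded function $z\mapsto\int|\kappa-h|(z,w)\,dw$ is continuous away from the faces of the cube, a $\lambda$-null set. Lemma B.3 therefore gives $\limsup_K\|\rho_K^\kappa-\rho_K^h\|\le\|\kappa-h\|_{L^1}$. Translation invariance gives $\|f_P^\kappa-f_P^h\|_{L^1}\le\|\kappa-h\|_{L^1}$ for every $P$. Letting $h\to\kappa$ in $L^1$ extends Eq. (9) to $\kappa$, which is Eq. (6). □

### B.3 Rigidity and topology

**Lemma B.4 (Alias-free projections).** *Let $P$ be a rank-$d$ projection with totally irrational range, and let $S$ index its nonzero columns. If $|S|=d$, then $\tau(P)=0$. If $|S|>d$, then $\pi((I-P)V+P\xi)$ is nonuniform for every random vector $\xi$ independent of $V$.*

*Proof.* If $|S|=d$, then $\ker P=\mathbb R^{S^c}$, so $(Pv)_S=v_S$ for all $v$. The vector $Z=V+P(V'-V)$ has $Z_S=V'_S$, while $Z_{S^c}$ is $V_{S^c}$ plus a function of $(V_S,V'_S)$. Thus $\pi(Z)$ is uniform.

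Suppose $|S|>d$. We claim that the group $P^\top\mathbb Z^S$ is dense in $\operatorname{ran}P^\top$. Otherwise, by Kronecker's theorem, some nonzero linear functional on $\operatorname{ran}P^\top$ is integer-valued on this group. It has the form $a\mapsto t\cdot a$ with $0\neq t\in\operatorname{ran}P$. Since $t\cdot P^\top k=t\cdot k$, the vector $t_S$ is integral. Hence $t$ lies in the rational subspace $\mathbb Rt_S+\mathbb R^{S^c}$, whose dimension is at most $m-|S|+1\le m-d$. This contradicts total irrationality.

With $a=P^\top k$, the Fourier coefficient at $k$ is

$$\mathbb E\big[e^{2\pi ia\cdot\xi}\big]\prod_{j=1}^m s(k_j-a_j). \tag{10}$$

For $j\in S$, the functional $a\mapsto a_j$ is nonzero on $\operatorname{ran}P^\top$. By density, choose $k\in\mathbb Z^S$ such that $0<|a_j|<1$ for all $j\in S$, with $a$ small enough that the expectation in Eq. (10) is nonzero. Then $k\ne0$. For $j\in S$, the number $k_j-a_j$ is not an integer, and for $j\notin S$ it is zero. No factor vanishes. □

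*Proof of Theorem 2.*

*Part 1.* Sufficiency follows from Lemma B.4. Conversely, if $\tau_*=0$, that lemma shows that at most $d$ of the vectors $\partial_jD(E(x))$ are nonzero for almost every $x$. This is a closed condition, so it holds everywhere. Since $dD\,dE=I$, exactly $d$ are nonzero at each point. Their index set is locally constant by continuity, and hence constant.

*Part 2, necessity.* With $S$ as in Part 1, the identity $dD\,dE=I$ makes $E_S:\mathcal M\to\mathbb R^d$ a local diffeomorphism. Pulling back the standard frame shows that $\mathcal M$ is parallelizable. No component of $E_S$ attains a maximum, so $\mathcal M$ is noncompact.

*Part 2, sufficiency.* Hirsch (1961) proved that every connected noncompact parallelizable $d$-manifold without boundary has a smooth immersion $f$ into $\mathbb R^d$. Take a smooth embedding $h:\mathcal M\to\mathbb R^n$ and put $E=(f,h+Bf)$, where $B\in\mathbb R^{n\times d}$. The subspace $\{0\}\times\mathbb R^n$ is everywhere complementary to the tangent plane of this embedding. The tubular neighborhood theorem gives a decoder with $D(E(x)+(0,v))=x$ near the zero section. It satisfies the condition of Part 1.

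It remains to arrange non-resonance. Up to sign, the $d\times d$ minors of $dE\,(df)^{-1}$ are one and the square minors of $dh\,(df)^{-1}+B$. Each is a nonzero polynomial in $B$. By Fubini, we can fix $B$ so that all are nonzero almost everywhere. Let $\ell$ be the logistic function, and take $F_j(t)=\ell(t+b_j)$ and $A_j=\mathrm{id}$. Cauchy–Binet gives

$$\det(L\,dG_x)=\sum_{|J|=d}\det L_J\,\det(dE_J)_x\prod_{j\in J}\ell'(E_j(x)+b_j).$$

For almost every $x$ and each $L$ of rank $d$, this is a nonzero analytic function of $b$. Another application of Fubini gives Eq. (5) for almost every $b$.

*Part 3.* For independent noise $\xi$, Eq. (3) and Lemma B.3 give

$$(Y_K,z_K(Y_K))\Rightarrow\big(X,\ \pi((I-P_X)V+P_X\xi)\big),$$

with $X,V,\xi$ independent. By Lemma B.1, the original sampler has this limit with $\xi=V'$. If $\tau_*>0$, then $P_x$ has more than $d$ nonzero columns on a set of positive measure. By Lemma B.4, the limit is not $\rho\otimes\lambda$. Lemma B.3 then excludes both $\mathrm{TV}\to0$ and $KW_1\to0$ along every subsequence. □

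### B.4 General priors

Let $\beta_P$ be the law of $\pi(PV')$, a periodized box spline. The next proof uses the difference operators associated with box splines (de Boor et al., 1993).

**Lemma B.5 (No mass on the kernel).** *Let $P$ be a rank-$d$ projection with totally irrational range, and suppose $N=\ker P$ is not rational. If a probability measure $\nu$ on $\mathbb T^m$ satisfies $\nu*\beta_P=\lambda$, then $\nu(\pi(N))=0$.*

*Proof.* Let $p_j=Pe_j$, let $S=\{j:p_j\ne0\}$, and write $\mathsf T_v$ for translation of measures by $v$. For $k\neq0$, we have $\widehat\nu(k)\prod_{j\in S}s(k\cdot p_j)=0$. Consequently $\widehat\nu(k)\prod_{j\in S}(e^{2\pi ik\cdot p_j}-1)=0$ for all $k$, including $k=0$. The vector $n_j=p_j-e_j$ lies in $N$ and equals $p_j$ modulo $\mathbb Z^m$, so

$$\prod_{j\in S}(\mathsf T_{n_j}-I)\,\nu=0. \tag{11}$$

These translations preserve the $\sigma$-compact subgroup $\pi(N)$. The restriction of $\nu$ to it therefore also satisfies Eq. (11).

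Put $N_0=\operatorname{span}(N\cap\mathbb Z^m)$, which has dimension less than $m-d$. The map $\pi(n)\mapsto n+N_0$ is a well-defined homomorphism from $\pi(N)$ to the vector space $N/N_0$. It is Borel because preimages of closed sets are $\sigma$-compact. It pushes the restriction of $\nu$ to a finite measure $\omega$ satisfying Eq. (11) with steps $n_j+N_0$.

None of these steps is zero. Otherwise $p_j$ would be a nonzero vector of $\operatorname{ran}P$ in the rational subspace $N_0+\mathbb Re_j$, which has dimension at most $m-d$. Thus $\widehat\omega$ vanishes outside a countable union of affine hyperplanes. It is continuous, so $\omega=0$. □

*Proof of Theorem 3.*

*Part 1.* Rescale $\Phi_j'$ by a positive constant on each piece so that adjacent pieces agree. This gives a $C^1$ function $\psi_j$ with positive Lipschitz derivative such that $\Phi_j'/\psi_j'$ takes finitely many values. Define

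$$N(x)=\operatorname{diag}\big(\psi_j'(E_j(x))\big)\,\ker dD_{E(x)} .$$

This is a Lipschitz map from $\mathcal M$ to a Grassmannian.

The map $N$ is not constant. If it were, choose $a\ne0$ orthogonal to its value. At a maximum of $a\cdot\psi(E(x))$, the vector $a$ would also be orthogonal to $\operatorname{diag}(\psi_j')\operatorname{ran}dE_x$. That plane is complementary to $N(x)$, forcing $a=0$.

By Eq. (2), $N$ takes only countably many values on $\mathcal R$. A Lipschitz map has zero derivative almost everywhere on each level set. If $\mathcal R$ had full measure, $N$ would therefore be constant. Hence $\delta>0$. In the analytic, piecewise-linear case, take $\psi=\mathrm{id}$. Then $N$ is analytic and nonconstant, so its level sets are null and $\delta=1$.

*Part 2, phases of the decoded corners.* Draw $C\sim Q_K$, let $Y_K$ be the output, and put $Y_K^0=H(C/K)$. Choose $X_K\in\mathcal M$ minimizing $|G(X_K)-C/K|$. Localization makes this distance tend to zero in probability. Since $H$ is uniformly continuous on a neighborhood of $G(\mathcal M)$ in the cube, the mutual distances between $X_K$, $Y_K^0$, and $Y_K$ also tend to zero in probability. All three converge in law to $\rho$.

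It follows that, with probability arbitrarily close to one, the selected cell eventually lies in a fixed compact subset of $\Omega$. Lemma B.1 lets us replace $V_K$ by an independent uniform $V'$. Integrating the derivative of $G\circ H$ across the cell gives

$$KG(Y_K)=KG(Y_K^0)+P_{Y_K^0}V'+o_{\Pr}(1).$$

Every subsequence has a further subsequence along which

$$(Y_K^0,z_K(Y_K^0))\Rightarrow\mu(dx,dz)=\rho(dx)\,\nu_x(dz).$$

Along it, $(Y_K,z_K(Y_K))$ converges to $\rho(dx)(\nu_x*\beta_{P_x})(dz)$. Under either convergence hypothesis, Lemma B.3 identifies this limit with $\rho\otimes\lambda$. By Lemma B.5,

$$\nu_x(\pi(\ker P_x))=0\quad\text{for a.e. }x\notin\mathcal R. \tag{12}$$

*Part 2, mass of a tube.* Fix $R$ and a compact $\mathcal B\subset\mathcal M_0$. A code in $\mathcal T_K(\mathcal B,R)$ has the form $c=KG(x)+w$ with $x\in\mathcal B$ and $\|w\|_\infty\le R$. By Eq. (3),

$$KG(H(c/K))=c+(P_x-I)w+o(1)$$

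uniformly. On the event $C\in\mathcal T_K(\mathcal B,R)$, the pair $(Y_K^0,z_K(Y_K^0))$ is thus within $o(1)$ of the compact set

$$\mathcal S=\{(x,\pi((P_x-I)w)):x\in\mathcal B,\ \|w\|_\infty\le R\}.$$

Since $(P_x-I)w\in\ker P_x$, Eq. (12) gives $\mu(\mathcal S)\le\rho(\mathcal B\cap\mathcal R)$. Apply the portmanteau theorem to shrinking closed neighborhoods of $\mathcal S$. As the initial subsequence was arbitrary,

$$\limsup_KQ_K(\mathcal T_K(\mathcal B,R))\le\rho(\mathcal B\cap\mathcal R). \tag{13}$$

*Part 2, conclusions.* Choose $\mathcal B$ with $\rho(\operatorname{int}\mathcal B)>1-\epsilon$. If $C\in\mathcal T_K(R)\setminus\mathcal T_K(\mathcal B,R)$, then $Y_K^0$ is within $o(1)$ of the closed set $\mathcal M\setminus\operatorname{int}\mathcal B$. The upper limit of this probability is at most $\epsilon$. Together with Eq. (13), this proves the first claim in Eq. (7).

Next choose a compact $\mathcal B\subset\mathcal M_0\setminus\mathcal R$ with $\rho(\mathcal B)>0$. The set $\mathcal T_K(\mathcal B,1)$ has $\Pi_K$-mass at least $\rho(\mathcal B)$, while its $Q_K$-mass $q_K$ tends to zero by Eq. (13). Data processing gives

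$$\mathrm{KL}(\Pi_K\|Q_K)\ge\rho(\mathcal B)\log(1/q_K)-\log2\longrightarrow\infty .$$

Every step applies equally along a subsequence of $K$. □

### B.5 Token jitter

*Proof of Theorem 4.* Write $R=R_K=o(K)$. For $X$ in a compact subset of $\mathcal M_0$ and large $K$, no clipping occurs and the jittered cell lies in a fixed compact subset of $\Omega$. By Lemma B.1, up to total error $o(1)$, the companded latent given $X$ is uniform on

$$K^{-1}\big(\lfloor KG(X)\rfloor+[-R,R+1)^m\big).$$

Removing the floor shifts this cube by less than $1/K$ in each coordinate, which changes its uniform law by at most $m/(2R+1)$ in TV. The output then becomes $\sigma_t(X)$, with $t$ independent of $X$ and $\|t\|_\infty\le(R+1)/K$. Lemma B.2 proves Eq. (8).

Now let $R_K\ge1$ be arbitrary. If $R_K\to\infty$, jitter of radius $\lfloor\min(R_K-1,\sqrt K)\rfloor$ is consistent and supported on $\mathcal T_K(R_K)$. If $R_K\le R$ along a subsequence, priors supported on these tubes are localized and give $\mathcal T_K(R)$ mass one. Theorem 3 excludes their consistency. □

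### B.6 Generic non-resonance

The argument is parametric transversality with polynomial perturbations, in the manner of Sauer et al. (1991). The jets of all gauges and companders contribute a number of parameters linear in $r$, whereas resonance imposes order $r^d$ equations.

*Proof of Proposition 1.* Write $E^q=E^0+q$, and let $\mathcal P$ be the space of perturbations. In a chart, let $\mathsf m_i(f)$ be the leading $i\times i$ minor of $df$, with $\mathsf m_0=1$.

*Reduction to jets.* Suppose Eq. (5) fails for some $L,T,\Phi$. Then $f=LG$ has some fixed rank $i<d$ on a set of positive measure. Choose one of countably many charts, and permute the chart coordinates and the rows of $L$. We obtain a set of positive measure near which $f$ is smooth and on which $\mathsf m_i(f)\ne0$ and $\mathsf m_{i+1}(f)=0$.

At a density point $x$ of this set, $\mathsf m_{i+1}(f)$ vanishes to infinite order. Indeed, a nonzero leading Taylor term would make it nonzero on a truncated open cone at $x$.

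The $(r-1)$-jet of this minor depends only on the $r$-jet of $f$, up to additive constants. Absorb the translation part of $T$ into $\Phi$, replace each $\Phi_j$ by its Taylor polynomial of degree $r$, and drop constant terms. This replaces $f$ by $\Psi_\eta\circ E^q$, where

$$\Psi_\eta(z)=L\,\phi(T_0z),\qquad \eta=(T_0,\phi)\in\mathbb R^{m^2+mr},$$

and $\phi$ is a coordinatewise polynomial map. Thus $(q,x,\eta)$ is a zero of

$$\Theta(q,x,\eta)=j_x^{r-1}\,\mathsf m_{i+1}(\Psi_\eta\circ E^q)\in\mathbb R^{\binom{r+d-1}{d}} .$$

It lies in the open set where $\Psi_\eta$ is a submersion at $E^q(x)$ and $\mathsf m_i(\Psi_\eta\circ E^q)(x)\ne0$.

*Transversality.* On that open set, $\partial_q\Theta$ is onto. A variation $\dot q$ changes $\Psi_\eta\circ E^q$ by $\dot f=d\Psi_\eta(E^q)\,\dot q$. Polynomials of degree at most $r$ realize every $r$-jet on $\mathcal M$ at $x$, and $d\Psi_\eta(E^q)$ has a smooth local right inverse. Hence $\dot f$ can have the $r$-jet of $u\,e_{i+1}$ for any smooth function $u$.

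By cofactor expansion, the corresponding variation of $\Theta$ is $j_x^{r-1}(vu)$, where $v$ is a smooth vector field whose $(i+1)$st component is $\mathsf m_i\ne0$. Integration along $v$ solves $vu=g$ locally for every smooth $g$. This proves surjectivity.

*Dimension count.* The zero set of $\Theta$ is therefore empty or a manifold of dimension

$$\dim\mathcal P+d+m^2+mr-\binom{r+d-1}{d}<\dim\mathcal P .$$

Its projection to $\mathcal P$ is null. A countable union over $L$, $i$, charts, and permutations completes the proof. □
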